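\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\bfz}{{\boldsymbol z}}
\newcommand{\cyc}{{\boldsymbol c}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cAL}{{\cal AL}}
\newcommand{\kDel}{k\textrm{-}\mathsf{Del}}
\newcommand{\kIns}{k\textrm{-}\mathsf{Ins}}
\newcommand{\HIn}{\mathsf{H}^{\mathsf{In}}}
\newcommand{\maxIn}{\mathsf{max}^{\mathsf{In}}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\begin{document}
\title{Maximum Input Entropy of $k$-Deletion/Insertion Channels\\
with a Small Fraction of Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
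The input entropy of a received sequence is the entropy of the transmitted sequence conditioned on it. We study its maximum for the $k$-deletion and $k$-insertion channels under uniform transmission. This maximum was known for one error and, over the binary alphabet, for two errors. We treat both channels over any fixed alphabet of size $q\ge2$. For outputs of length $m$ and $q\le k\le\delta_0m$, where $\delta_0>0$ depends only on $q$, we determine the maximum up to an additive error $O(m\delta^{q+1}\log(1/\delta))$, where $\delta=k/m$. In this range every maximizing output splits into $\Theta(k)$ segments of period $q$, whose lengths are nearly equal on average. For fixed $k\ge q$ and all sufficiently large $m$, we give the exact number of segments and show that their lengths agree up to $O(\sqrt{m\log m})$. For fixed $k<q$ and large $m$, the maximizers are the sequences in which any $k+1$ consecutive symbols are distinct. In particular, for fixed $k$ and large $m$, the cyclic sequences (the alternating ones, if $q=2$) are maximizers exactly when $k\le q$ for deletions and $k\le q+1$ for insertions.
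\end{abstract}

\section{Introduction}
Deletions and insertions occur in DNA storage and in file synchronization. One reason they are hard to analyze is that different error patterns can have the same effect, and how often this happens depends on the sequence. Consequently, some channel outputs reveal more about the input than others. The \emph{input entropy} of an output measures the uncertainty that it leaves.

Atashpendar, Roscoe and Ryan~\cite{ARR15} asked which outputs of the binary deletion channel have extremal input entropy. They conjectured that constant sequences give the minimum and alternating sequences the maximum. Singhvi, Sabary, Bar-Lev and Yaakobi~\cite{SSBY25} found the maximum for one deletion or one insertion, over any alphabet, and left larger numbers of errors open. Ma and Zhang~\cite{MZ26} recently settled two errors over the binary alphabet.

This work studies the maximum for $k$ deletions or $k$ insertions, over any fixed alphabet, when $k$ is at most a small constant fraction of the length. The maximizers are made of periodic segments of nearly equal lengths, and the number of segments grows linearly with $k$. The known results correspond to cases in which this number is one.

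Section~\ref{sec:mot} motivates the problem. Section~\ref{sec:pre} contains the definitions, the related work and a summary of the results. In Section~\ref{sec:char} we estimate the input entropy in terms of the segments of the output. Section~\ref{sec:max} derives the maximum value, and Section~\ref{sec:fixed} sharpens the description of the maximizers for fixed $k$. Section~\ref{sec:conc} lists the questions that remain.

\section{Motivation}\label{sec:mot}
Channels with a fixed number of deletions serve as auxiliary channels in capacity bounds~\cite{FD10}, and their conditional entropies enter the mutual information directly. Under uniform transmission, the input entropy of a sequence for one of our two channels equals its output entropy for the other~\cite[Lemma~1]{SSBY25}. Our problem therefore also asks which transmitted sequence has the least predictable output.

The sequence $01\cdots(q-1)01\cdots$ has the largest number of distinct subsequences of every length~\cite{CH69,HR00}, so it is the natural candidate. Informally, two effects compete. Equal symbols at distance less than $q$ create local ambiguity about the error pattern. Avoiding them forces period $q$, and then a whole period can be deleted or inserted anywhere with the same result. Breaking the period costs a little of the first kind of ambiguity and reduces the second. We show that this trade-off determines the maximum.

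\section{Preliminaries and Problem Statement}\label{sec:pre}
Fix $q\ge2$. Let $\Sigma_q\triangleq\{0,\ldots,q-1\}$, $[n]\triangleq\{1,\ldots,n\}$, $(k)_j\triangleq k(k-1)\cdots(k-j+1)$ and $\cF(a)\triangleq a\log a$. Logarithms are natural. The channel $\kDel$ deletes a uniformly random set of $k\ge1$ symbols. The channel $\kIns$ inserts $k$ independent uniform symbols, which occupy a uniformly random set of $k$ output positions. The input $X$ is uniform, and the output $Y$ has length $m$. We treat the two channels together and write $\HIn(\bfy)\triangleq H(X\mid Y=\bfy)$.

\begin{problem}
For each of the channels $\kDel$ and $\kIns$, find $\maxIn\triangleq\max_{\bfy\in\Sigma_q^m}\HIn(\bfy)$ and the sequences that attain it.
\end{problem}

An \emph{edit} of $\bfy$ undoes one channel error. For $\kIns$ it removes a symbol, and its \emph{site} is the position of that symbol. For $\kDel$ it adds a symbol, and its site is the gap $t\in\{0,\ldots,m\}$ between $y_t$ and $y_{t+1}$ in which the symbol is added. A \emph{pattern} $\pi$ consists of $k$ edits, ranked from left to right, and $\pi(\bfy)$ is the resulting sequence. The number of patterns is $N=q^k\binom{m+k}{k}$ for $\kDel$ and $N=\binom mk$ for $\kIns$. Let $\omega(\pi)$ be the number of patterns $\sigma$ with $\sigma(\bfy)=\pi(\bfy)$. The next lemma restates \cite[Lemmas~2 and~3]{SSBY25}.

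\begin{lemma}\label{lem:basic}
For a uniformly random pattern $\pi$,
$$\HIn(\bfy)=\log N-\W(\bfy),\qquad\text{where}\qquad \W(\bfy)\triangleq\E\log\omega(\pi)=H(\pi\mid\pi(\bfy)).$$
\end{lemma}
\begin{IEEEproof}
The patterns with $\pi(\bfy)=\bfx$ correspond to the embeddings of the shorter of $\bfx,\bfy$ in the longer. Their number is proportional to $\Pr\{Y=\bfy\mid X=\bfx\}$. Hence, given $Y=\bfy$, the input is distributed as $\pi(\bfy)$.
\end{IEEEproof}

An index $i$ is a \emph{$j$-repeat} if $y_i=y_{i+j}$, and $r_j$ denotes the number of $j$-repeats. A repeat is \emph{short} if $j<q$. A sequence without short repeats is \emph{cyclic}. It runs periodically through a permutation of $\Sigma_q$, so cyclic sequences of equal length differ only by a renaming of the symbols. We fix a cyclic sequence $\cyc$ of length $m$.

Place a \emph{cut} in gap $i$ for every short repeat $i$. The cuts divide $\bfy$ into $A\le1+\sum_{j<q}r_j$ cyclic \emph{segments}, whose lengths form the vector $\cAL(\bfy)=(a_1,\ldots,a_A)$. For $q=2$ these are the maximal alternating segments used in~\cite{SSBY25}. We call $\bfy$ \emph{piecewise cyclic} if $r_1=\cdots=r_{q-2}=0$, in which case $A=1+r_{q-1}$. Every binary sequence is piecewise cyclic. For $q=3$, an example is $\texttt{012012102102}$, with $\cAL=(5,7)$.

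Any vector of segment lengths with $a_A\ge q-1$ is realized by a piecewise cyclic sequence. Start with $q-1$ distinct symbols. Let $y_{i+q-1}$ be $y_i$ if $i$ is to be a cut, and otherwise the symbol missing from $y_i,\ldots,y_{i+q-2}$.

The two channels differ in the following constants.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
 & $\theta$ & $\kappa_j$\\ \hline
$\kDel$ & $q$ & $\cF(j+2)-2\cF(j+1)+\cF(j)$\\ \hline
$\kIns$ & $1$ & $2\log2$\\ \hline
\end{tabular}
\end{center}
In both cases $0<\kappa_{j+1}\le\kappa_j\le2\log2$. We put
$$\delta\triangleq\frac km,\qquad \eta\triangleq\delta\log\frac1\delta,\qquad p_j\triangleq\frac{(k)_j}{(\theta m)^j},\qquad \gamma\triangleq\theta\kappa_{q-1}.$$
For $\kIns$ we have $\gamma=2\log2$. For $\kDel$, a Taylor expansion gives $\gamma=\sum_{i\ge1}q^{2-2i}/(i(2i-1))$, so $1<\gamma<1.05$. When $k\ge q$, let
\begin{equation}\label{eq:Astar}
\lambda\triangleq\frac{k-q+1}{\gamma},\qquad \varphi(A)\triangleq\log A-\frac{A-1}{\lambda},\qquad A^*\triangleq\left\lceil\frac1{e^{1/\lambda}-1}\right\rceil .
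\end{equation}
Since $\varphi(A+1)-\varphi(A)=\log(1+1/A)-1/\lambda$, the integer $A^*$ is the smallest maximizer of $\varphi$ over the positive integers. Write $\varphi^*\triangleq\varphi(A^*)$. We will use
\begin{equation}\label{eq:lambda}
\kappa_{q-1}p_{q-1}=\frac{mp_q}{\lambda},\qquad \frac k{2q}\le\lambda<k,\qquad \frac{2\lambda}3\le A^*<\lambda+1 .
\end{equation}
The last bounds follow from $A^*\ge1$ and $\lambda-\frac12<(e^{1/\lambda}-1)^{-1}<\lambda$. For $q=2$ the first values of $A^*$ are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$k$ & 2&3&4&5&6&7&8\\ \hline
$\kDel$ & 1&2&3&4&5&6&7\\ \hline
$\kIns$ & 1&1&2&3&4&4&5\\ \hline
\end{tabular}
\end{center}

\subsection{Related Work}
Atashpendar et al.\ proved the minimization conjecture for one and two deletions~\cite{ABC18}, and for a fixed output as the input length tends to infinity~\cite{AMR18}. Singhvi et al.~\cite{SSBY25} corrected the two-deletion analysis. They also proved that for $k=1$ the maximizers for both channels are the sequences with $m$ runs.

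The closest work is that of Ma and Zhang~\cite{MZ26}. For $q=k=2$ they proved that the alternating sequences are the only maximizers, for deletions at every length and for insertions when $m\ge5$. For $k=3$ they verified the same statement by computer for $m\le12$ (deletions) and $7\le m\le18$ (insertions), and they conjectured it for all larger $m$. Their proofs already weigh a linear cost for each repeated bit against a Jensen bound on the segment lengths, starting from an enumeration that is specific to two errors. In place of such an enumeration we isolate the frequent local error configurations and pay for the rare ones in entropy. This strategy comes from the analysis of the deletion channel at small deletion probability~\cite{KMS10,KM13}.

\subsection{Our Contributions}
The results hold for both channels and every fixed $q\ge2$.
\begin{enumerate}
\item \textbf{The maximum value.} For $q\le k\le\delta_0(q)m$,
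$$\maxIn=\log N-B-mp_q\big(\log m-\varphi^*+O(\eta)\big)$$
(Theorem~\ref{thm:max}). The term $B$ is a finite sum of local contributions, defined in~\eqref{eq:B}. It is zero for $\kIns$, and we evaluate it for the binary $\kDel$ channel (Corollary~\ref{cor:explicit}).
\item \textbf{The structure of the maximizers.} In the same range, every maximizer has $A^*$ segments up to an error $1+O(k\sqrt\eta)$, and their lengths are nearly equal on average (Theorem~\ref{thm:max}).
\item \textbf{Fixed $k$ and large $m$.} For $k\ge q$, every maximizer is piecewise cyclic with exactly $A^*$ segments, each of length $m/A^*+O(\sqrt{m\log m})$. We identify the full set of maximizers for $k\le q$ deletions and for $k\le q+1$ insertions (Theorem~\ref{thm:fixed} and Corollary~\ref{cor:cyclic}).
\end{enumerate}
We do not compute $\delta_0$ or the length from which the third item applies. The results of \cite{SSBY25,MZ26} for $k\le2$ also cover short sequences, which ours do not.

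\section{Characterization of the Input Entropy}\label{sec:char}
In this section $K\ge16q$ is a constant and $\delta$ is sufficiently small in terms of $q$ and $K$. Implied constants depend only on $q$ and $K$.

Let $D\triangleq12q$. Two consecutive edits of a pattern are \emph{linked} if their sites differ by at most $3D$. A \emph{cluster} is a maximal chain of linked edits. If its extreme sites are $t\le t'$, its \emph{window} is the part of $\bfy$ at positions $[t-D,t'+D]\cap[m]$. Windows of different clusters share neither a symbol nor a gap. For a cluster $c$ with $|c|$ edits, an \emph{alternative} is a pattern of $|c|$ edits on the window that gives the same result as $c$. Let $\omega_c\ge1$ be the number of alternatives.

A \emph{block} consists of consecutive sites for $\kIns$, and of one repeated site for $\kDel$. A \emph{slider} is a cluster of $q$ edits that has a cyclic window, forms a block, and removes or adds one full period. The edits of a slider are determined by its position.

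The probability that the sites of a random pattern include a given multiset of $j$ sites (a set, for $\kIns$) is $u_j=(k)_j/(m+k)_j$ for $\kDel$ and $u_j=(k)_j/(m)_j$ for $\kIns$. Thus
\begin{equation}\label{eq:u}
u_{j+1}\le\delta u_j\ \ \text{for all }j,\qquad u_j=(1+O(\delta))\,\theta^jp_j\ \ \text{for }j\le q .
\end{equation}
By a union bound over the nearby sites, a given chain of $j\le q$ linked sites forms a cluster with probability $(1+O(\delta))\theta^jp_j$. A slider occurs at a given position with cyclic window with probability $(1+O(\delta))p_q$.

\subsection{The Contribution of Small Clusters}
Define
\begin{equation}\label{eq:B}
\Lambda_j(\bfy)\triangleq\E\sum_{\substack{c:\ |c|=j\\ c\text{ is not a slider}}}\log\omega_c,\qquad
\Lambda(\bfy)\triangleq\sum_{j=1}^q\Lambda_j(\bfy),\qquad B\triangleq\Lambda(\cyc).
\end{equation}
Fix $j<q$. For a chain $g$ of $j$ linked sites, consider the mean of $\log\omega_c$ over the clusters $c$ with these sites. Let $\Delta(g)$ be this mean for $\bfy$ minus this mean for $\cyc$. Then $\Delta(g)=O(1)$.

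A \emph{stretch} is a maximal interval of $\ell\ge1$ consecutive $j$-repeats. It spans $j+\ell$ symbols with period $j$. These contain $\ell+1$ blocks of size $j$ for $\kIns$. For $\kDel$ they contain $j+\ell+1$ such blocks, counting the two outer gaps. The next claim is proved in Appendix~\ref{app:local}.

\begin{claim}\label{cl:local}
Suppose that the window of $g$ contains no repeat at distance less than $j$. If $g$ is not a block, then $\Delta(g)=0$. If $g$ is a block, then $\Delta(g)=\theta^{-j}\sum_S\Delta_S(g)$, summed over the stretches $S$ that contain $g$, where
$$\Delta_S(g)\triangleq\begin{cases}\log v&\text{for }\kIns,\\[2pt] \log\frac{v}{j+1}-s\log\left(1+\frac1j\right)&\text{for }\kDel.\end{cases}$$
Here $v$ is the number of blocks that lie both in $S$ and in the window. For $\kDel$, $s$ is the number of repeats $i\in S$ with $i\le t<i+j$, where $t$ is the site of $g$. Moreover, $B=0$ for $\kIns$.
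\end{claim}

\begin{lemma}\label{lem:local}
Every $\bfy\in\Sigma_q^m$ satisfies
$$\Lambda(\bfy)\ge B+(1-O(\delta))\sum_{j<q}\kappa_jp_jr_j.$$
If $\bfy$ is piecewise cyclic and all $a_i\ge2$, then $\Lambda(\bfy)=B+(1+O(\delta))\kappa_{q-1}p_{q-1}(A-1)$.
\end{lemma}
\begin{IEEEproof}
Fix $j<q$ and a stretch $S$ of $\ell$ repeats. We first show that
\begin{equation}\label{eq:stretch}
\sum_{g\text{ in }S}\Delta_S(g)\ge\ell\kappa_j,\qquad\text{with equality if }\ell=1.
\end{equation}
For $\kIns$ the sum is at least $(\ell+1)\log\min\{\ell+1,D+1\}\ge2\ell\log2$. For $\kDel$ the values of $s$ add up to $\ell j$, so the sum is at least
$$(j+\ell+1)\log\frac{\min\{j+\ell+1,D+1\}}{j+1}-\ell j\log\Big(1+\frac1j\Big).$$
If $j+\ell\le D$, this equals $\cF(j+\ell+1)-(\ell+1)\cF(j+1)+\ell\cF(j)$. That function of $\ell$ is convex, vanishes at $0$, and equals $\kappa_j$ at $1$. If $j+\ell>D$, the expression is at least $\ell(\log12-1)>2\ell\log2$. For $\ell=1$ each window contains all of $S$, which gives the equality.

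There are $O(r_j)$ pairs $(S,g)$, and each has $\Delta_S(g)=O(1)$. Only $O(r_1+\cdots+r_{j-1})$ chains $g$ violate the hypothesis of Claim~\ref{cl:local}, and each lies in $O(1)$ stretches. Weighting each $g$ by its probability of being a cluster gives
$$\Lambda_j(\bfy)-\Lambda_j(\cyc)\ge p_j\big((\kappa_j-O(\delta))r_j-O(r_1+\cdots+r_{j-1})\big).$$
For $j=q$, a cyclic window contributes the same amount in $\bfy$ as in $\cyc$. Hence $\Lambda_q(\bfy)-\Lambda_q(\cyc)=O(p_q\sum_{i<q}r_i)$. We sum over $j$ and use $p_j\le\delta p_i$ for $i<j$ to obtain the inequality.

Under the hypotheses of the second statement, stretches exist only for $j=q-1$ and all have $\ell=1$. So \eqref{eq:stretch} is an equality, and the same computation gives a two-sided estimate.
\end{IEEEproof}

\subsection{A Bound for Every Channel Output}
The next lemma adds the ambiguity caused by sliders.

\begin{lemma}\label{lem:lower}
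Let $M\triangleq K/\delta$. Every $\bfy\in\Sigma_q^m$ with $\cAL(\bfy)=(a_1,\ldots,a_A)$ satisfies
$$\W(\bfy)\ge B+(1-O(\eta))\sum_{j<q}\kappa_jp_jr_j+p_q\sum_{i=1}^Aa_i\log\min\{a_i,M\}-O(\eta mp_q).$$
\end{lemma}
\begin{IEEEproof}
Divide each segment longer than $M$ into \emph{pieces} of lengths between $M$ and $3M$, and regard every other segment as one piece. There are at most $A+k$ pieces. A slider is \emph{free} if its window lies in a piece that contains the window of no other slider. The edits of $\pi$ outside free sliders are \emph{ordinary}. A \emph{target} of a free slider is a slider position whose window lies in the same piece and whose distance from every ordinary edit exceeds $3D$. Let $T_c$ be the number of targets of $c$. Its own position is one of them.

We build patterns with result $\pi(\bfy)$ in two steps. First replace each cluster that is not a slider by any of its alternatives. The new edits are within distance $2D$ of ordinary edits. Then move each free slider to any of its targets. Removing or adding a period gives the same sequence wherever it is done in the piece. The result is therefore preserved if the edits that the slider passes over are translated by $q$ sites.

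In the final pattern, the edits of the moved sliders are exactly those at distance more than $2D+q$ from all ordinary edits of $\pi$. So the targets can be read off and the moves undone. Distinct choices thus give distinct patterns, and
\begin{equation}\label{eq:prod}
\log\omega(\pi)\ge\sum_{c\text{ not a slider}}\log\omega_c+\sum_{c\text{ free}}\log T_c .
\end{equation}
The first sum has mean at least $\Lambda(\bfy)$.

Consider a free slider in a piece of length $L$, and let $\xi$ count the other edits within distance $3D$ of the piece. Then $T_c\ge\max\{1,L-C(1+\xi)\}$ for a constant $C$. By concavity, $\log\max\{1,L-z\}\ge(1-2z/L)\log L$ for $z\ge0$. Hence
$$\log T_c\ge\Big(1-\frac{2C(1+\xi)}L\Big)\log L .$$
The piece has $L-O(1)$ slider positions, and $\delta L=O(1)$. Fix one position. By~\eqref{eq:u}, it is occupied together with another position in the piece with probability $O(Lu_{2q})=O(\delta p_q)$. So it holds a free slider with probability $(1+O(\delta))p_q$. The expectation of $\xi$ times the indicator of this event is $O(\delta Lp_q)=O(p_q)$. The piece therefore contributes at least $p_q(L-O(1))\log L$ to the mean of the second sum in~\eqref{eq:prod}. All pieces together contribute at least
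$$p_q\sum_ia_i\log\min\{a_i,M\}-O\big(p_q(A+k)\log(1/\delta)\big).$$
Finally, $A+k\le2\delta m+\sum_{j<q}r_j$, and $p_q\le\delta p_j$ for $j<q$. Lemma~\ref{lem:local} completes the proof.
\end{IEEEproof}

\subsection{Piecewise Cyclic Outputs}
We now show that Lemma~\ref{lem:lower} is tight for piecewise cyclic sequences whose segments have length $\Theta(1/\delta)$. A \emph{boundary} is a cut or one of the gaps $0$ and $m$. A cluster is \emph{bad} in each of the following cases.
\begin{enumerate}
\item[(B1)] It has more than $q$ edits.
\item[(B2)] It has exactly $q$ edits, and one of them is within distance $3D$ of a boundary.
\item[(B3)] It is a slider in a segment $I$, and some edit outside it, within distance $3D$ of $I$, is linked to another edit or is within distance $3D$ of a boundary.
\end{enumerate}
A slider that is not bad is \emph{good}. Let $Z(\pi)$ list the ranks and sites of the edits in bad clusters.

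\begin{lemma}\label{lem:count}
Let $\bfy$ be piecewise cyclic with all $a_i\ge10D$. For every pattern $\pi$, the number of patterns $\sigma$ with $\sigma(\bfy)=\pi(\bfy)$ and $Z(\sigma)=Z(\pi)$ is at most
$$\prod_{\substack{c\text{ not bad}\\ c\text{ not a slider}}}\omega_c\ \prod_{c\text{ a good slider}}\big(|I_c|+O(1)\big),$$
where $c$ ranges over the clusters of $\pi$ and $I_c$ is the segment that contains $c$.
\end{lemma}
\begin{IEEEproof}
Fix such a pattern $\sigma$ and put $\bfx=\pi(\bfy)$.

\textbf{Step 1: Matches and bursts.} A symbol of $\bfx$ is a \emph{match} if both patterns take it from $\bfy$, say as $y_i$ under $\pi$ and as $y_{i'}$ under $\sigma$. We add two dummy matches, with $i=i'=0$ and $i=i'=m+1$. The \emph{offset} $d$ of a match is the number of edits of $\pi$ before it minus the number of edits of $\sigma$ before it. Then $|d|=|i-i'|$, and if $d\ne0$, the index $\min\{i,i'\}$ is a $|d|$-repeat. The edits between two consecutive matches form a \emph{burst}. It has \emph{type} $(s,s')$ if it contains $s$ edits of $\pi$ and $s'$ edits of $\sigma$. Such a burst changes the offset by $s-s'$.

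Since $Z(\sigma)=Z(\pi)$, the symbols of $\bfy$ just before and just after a bad cluster are matches of offset $0$, and the two patterns agree between them. We set these parts aside. All remaining clusters have at most $q$ edits.

Each remaining burst meets at most one cluster of each pattern. For $\kIns$ this holds because each pattern removes consecutive symbols in a burst. For $\kDel$, a burst is an interval of $\bfx$ in which every symbol is added by $\pi$ or by $\sigma$. Any $2q+1$ consecutive symbols of $\bfx$ meet at most one cluster of each pattern, so a burst has at most $2q$ symbols and the assertion follows. In both cases $s,s'\le q$, and $i$ and $i'$ each grow by at most $q+1$ from one match to the next.

\textbf{Step 2: Excursions.} An \emph{excursion} is a maximal sequence of consecutive matches with nonzero offsets. The hypotheses are symmetric in $\pi$ and $\sigma$, so suppose that its first offset $d$ is positive. Let $c$ be the cluster of $\pi$ that meets the preceding burst. Then $d\le|c|\le q$, and $d\ge q-1$ because $\bfy$ is piecewise cyclic.

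\emph{Case I: $d=q-1$.} Here $\min\{i,i'\}$ is a cut. By (B2), $|c|=q-1$, so the preceding burst has type $(q-1,0)$ and contains all of $c$. The next burst has $s=0$, and it has $s'\le q-1$ by (B2) for $\sigma$. The next offset thus lies in $[0,q-1]$. It is $0$, since no other cut is nearby. The excursion consists of one match, and we call it \emph{short}.

\emph{Case II: $d=q$.} The preceding burst has type $(q,0)$, and $c$ is a block at distance more than $3D$ from all boundaries. For $\kDel$, if $t$ is its site, then $\sigma$ reads its symbols as $y_{t+1},\ldots,y_{t+q}$. Thus in both channels $c$ is a good slider. Let $I$ be its segment, and let $b$ be the right boundary of $I$.

Consider a match of this excursion with offset $q$ and $i,i'\le b-D$. The next burst has $s\le1$ by (B3), so the next offset lies in $[0,q+1]$. It is a multiple of $q$, because $I$ is cyclic. Therefore either the burst has type $(0,0)$ or $(1,1)$ and the offset remains $q$, or it has type $(0,q)$ and the excursion ends.

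Suppose that the excursion reaches a match with $\max\{i,i'\}>b-D$. The first such match has offset $q$. The pattern $\pi$ has no edit within distance $3D$ of $b$. The edits of $\sigma$ within distance $3D/2$ of $b$ lie in one cluster. This cluster is not shared with $\pi$, so it is not bad, and it has at most $q-1$ edits. Hence, as long as $i\le b+D$, the offsets are nonincreasing and at least $1$.

If $b=m$, this contradicts the offset of the last dummy match. So $b$ is a cut. A match with $i\le b+D/2$ and offset less than $q$ would be followed by another of offset less than $q$, giving two cuts close together. All these matches therefore have offset $q$, and the bursts between them are empty. One of them has $\{i,i'\}=\{b,b+q\}$, so $y_b=y_{b+q}$. But $y_b=y_{b+q-1}\ne y_{b+q}$, a contradiction.

The excursion thus ends inside $I$ with a burst of type $(0,q)$. Reading the start of Case~II from right to left shows that this burst is a slider of $\sigma$. We call the excursion \emph{long}. In summary, a long excursion joins a good slider of one pattern to a slider of the other in the same segment. Its offset is constantly $q$ or constantly $-q$, and its inner bursts have type $(0,0)$ or $(1,1)$.

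\textbf{Step 3: Counting.} A good slider $c$ of $\pi$ lies in a single burst. By Step~2, this burst either bounds a long excursion or lies between two matches of offset $0$.

In the first case, move the slider of $\sigma$ at the other end of the excursion to the position of $c$, translating the edits in between by $q$ sites. This preserves $\bfx$, because $I_c$ has period $q$, and it makes all offsets of the excursion zero. Record the old position, for which there are at most $|I_c|+1$ possibilities. In the second case, replace the edits of $\sigma$ in the burst by $c$. Record the replaced edits, for which there are $O(1)$ possibilities.

The records and the resulting pattern $\sigma'$ determine $\sigma$. The pattern $\sigma'$ agrees with $\pi$ on all bad clusters and all sliders. It differs from $\pi$ only in the two bursts of a short excursion, or in single bursts between matches of offset $0$. Each difference is bounded by matches of offset $0$ inside the window of a cluster of $\pi$ that is neither bad nor a slider. Hence $\sigma'$ is obtained by choosing an alternative for each such cluster, and the bound follows.
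\end{IEEEproof}

\begin{theorem}\label{thm:formula}
Let $K\ge16q$ and $k\ge q$, and let $\delta$ be sufficiently small in terms of $q$ and $K$. If $\bfy\in\Sigma_q^m$ is piecewise cyclic and $1/(K\delta)\le a_i\le K/\delta$ for all $i$, then
$$\HIn(\bfy)=\log N-B-mp_q\left(\frac{A-1}\lambda+\sum_{i=1}^A\frac{a_i}m\log a_i+O(\eta)\right).$$
\end{theorem}
\begin{IEEEproof}
We have $A\le Kk$, so $A/\lambda=O(1)$. The required lower bound on $\W(\bfy)$ follows from Lemma~\ref{lem:lower} and~\eqref{eq:lambda}. For the upper bound we use
$$\W(\bfy)\le H(Z)+H(\pi\mid\pi(\bfy),Z).$$

Let $\beta$ be the expected number of edits in bad clusters. We bound it using~\eqref{eq:u}. The number of edits in clusters of type (B1) is at most $q+1$ times the number of chains of $q+1$ consecutive linked edits. There are $O(m)$ choices for the sites of such a chain, and each choice occurs at most $\sum_{h>q}u_h\le2u_{q+1}$ times in expectation. Type (B2) contributes $O(Au_q)$. For type (B3), each of the $O(m)$ slider positions contributes $O(u_{q+1}+u_{q+2}/\delta)$. Therefore $\beta=O(\delta mp_q)$.

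The list $Z$ is determined by two subsets of $[2m]$: the ranks of the bad edits, and the sums of their ranks and sites. Each subset has expected size $\beta$. By subadditivity and concavity, each has entropy at most $\beta\log(2em/\beta)$. Since $p_q=\Theta(\delta^q)$, we obtain $H(Z)=O(\eta mp_q)$.

Segment $i$ has at most $a_i+1$ slider positions. Lemma~\ref{lem:count} therefore gives
$$H(\pi\mid\pi(\bfy),Z)\le\Lambda(\bfy)+(1+O(\delta))p_q\sum_i(a_i+1)\log(a_i+O(1)).$$
As $a_i=\Theta(1/\delta)$, the last term is $p_q\sum_ia_i\log a_i+O(\eta mp_q)$. Now apply the second statement of Lemma~\ref{lem:local}, together with~\eqref{eq:lambda} and Lemma~\ref{lem:basic}.
\end{IEEEproof}

\section{Maximum Values for $q\le k\le\delta_0m$}\label{sec:max}
In this section we optimize over the number and the lengths of the segments. We take $K=16q$, so all implied constants depend only on $q$.

\begin{theorem}\label{thm:max}
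For every $q\ge2$ there is $\delta_0>0$ such that, for both channels and all $q\le k\le\delta_0m$,
$$\maxIn=\log N-B-\frac{(k)_q}{\theta^qm^{q-1}}\big(\log m-\varphi^*+O(\eta)\big).$$
A piecewise cyclic sequence with $A^*$ segments of lengths $\lfloor m/A^*\rfloor$ or $\lceil m/A^*\rceil$ attains this value up to the error term. Every maximizer has $A=\Theta(k)$ segments and satisfies
$$|A-A^*|\le1+O(k\sqrt\eta),\qquad \sum_{i=1}^A\Big|\frac{a_i}m-\frac1A\Big|=O(\sqrt\eta),\qquad \sum_{j\le q-2}r_j=O(k\delta\eta).$$
\end{theorem}
\begin{IEEEproof}
Write $V(\bfy)\triangleq(\W(\bfy)-B)/(mp_q)-\log m$. By~\eqref{eq:lambda}, $1/(2\delta)\le m/A^*\le3q/\delta$. Theorem~\ref{thm:formula} thus applies to the sequence in the statement and gives $V=-\varphi^*+O(\eta)$ for it.

Now let $\bfy$ be arbitrary. Put $z_i=a_i/m$ and $r'=\sum_{j\le q-2}r_j$. For $j\le q-2$ we have $\kappa_jp_j\ge\kappa_{q-1}p_{q-1}/\delta$, and also $A-1\le r_{q-1}+r'$. So Lemma~\ref{lem:lower} yields
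\begin{equation}\label{eq:V1}
V(\bfy)\ge\frac{A-1}\lambda+\sum_iz_i\log\min\Big\{z_i,\frac Kk\Big\}+\frac{r'}{4\delta\lambda}-O\Big(\eta+\frac{\eta A}\lambda\Big).
\end{equation}
Call $z_i$ \emph{large} if it exceeds $K/k$, and let $\zeta$ be the sum of the large values. Note that $K/k\ge8/\lambda$. Split each large value $z$ into $t=\lceil z\lambda\rceil\ge2$ equal parts. Since $\log8>2$, $t-1<z\lambda$ and $z/t\le1/\lambda$,
$$z\log\frac Kk\ge2z+z\log\frac1\lambda\ge z+\frac{t-1}\lambda+z\log\frac zt .$$
Let $(z'_1,\ldots,z'_{A'})$ be the resulting probability vector. Then $0\le A'-A\le\zeta\lambda$. Let $R\triangleq\log A'+\sum_iz'_i\log z'_i\ge0$ be its relative entropy from the uniform distribution. The first two terms of~\eqref{eq:V1} add up to at least $\zeta+R-\varphi(A')$.

With $\psi(t)\triangleq t-\log t\ge t/2$, we have
\begin{equation}\label{eq:psi}
\varphi^*-\varphi(A')=\psi(A'/\lambda)-\psi(A^*/\lambda)\ge\frac{A'}{2\lambda}-O(1).
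\end{equation}
For small $\eta$, the last term of~\eqref{eq:V1} is therefore at most $\frac12(\varphi^*-\varphi(A'))+O(\eta)$ in absolute value. Hence
\begin{equation}\label{eq:V2}
V(\bfy)\ge-\varphi^*+\frac{\varphi^*-\varphi(A')}2+R+\zeta+\frac{r'}{4\delta\lambda}-O(\eta).
\end{equation}
The four middle terms are nonnegative. This proves the formula for $\maxIn$, and shows that each of the four terms is $O(\eta)$ when $\bfy$ is a maximizer.

For a maximizer we get $r'=O(k\delta\eta)$ and $A'-A=O(k\eta)$. By~\eqref{eq:psi}, $\psi(A'/\lambda)=O(1)$, so $A'$ and $A$ are $\Theta(k)$. Between $A'$ and $A^*$, the second differences of $\varphi$ are at most $-c_0/k^2$ for a constant $c_0>0$. Since $\varphi$ is maximal at $A^*$, the distance $h=|A'-A^*|$ satisfies $h(h-1)=O(k^2\eta)$. This gives the bound on $|A-A^*|$.

Pinsker's inequality gives $\sum_i|z'_i-1/A'|=O(\sqrt\eta)$. There are at most $A'-A$ large values. Returning from $z'$ to $z$ thus increases this sum by at most $\zeta+2(A'-A)/A=O(\eta)$.
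\end{IEEEproof}

\begin{corollary}\label{cor:explicit}
Let $q\le k\le\delta_0m$. For $\kIns$ over any alphabet,
$$\maxIn=\log\binom mk-\frac{(k)_q}{m^{q-1}}\big(\log m-\varphi^*+O(\eta)\big).$$
For $\kDel$ with $q=2$,
$$\maxIn=\log\binom{m+k}k+\frac km\log2-\frac{k(k-1)}{4m}\Big(\log\frac{27m}{256}-\varphi^*+O(\eta)\Big).$$
\end{corollary}
\begin{IEEEproof}
For $\kIns$, $B=0$ by Claim~\ref{cl:local}. For $\kDel$ we evaluate $B$ on an alternating sequence. An isolated edit has $\omega_c=2$ in an inner gap, and $\log\omega_c$ has mean $\frac12\log2$ in the two outer gaps. Counting every edit as isolated gives $k(1-\frac1{m+1})\log2$.

We correct this for clusters of two edits away from the ends. Such a cluster doubles two symbols, triples one symbol, or is a slider. In the first two cases the number of runs is unchanged, so $\omega_c$ is the product of the run lengths, namely $4$ or $3$. There are three tripling clusters per symbol and one slider per gap, each of probability $(1+O(\delta))p_2$, and sliders do not count in $B$. Larger clusters and pairs near the ends contribute $O(mu_3+u_2)$. Thus
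$$B=k\log2-\frac km\log2+mp_2\Big(3\log\frac34-\log4\Big)+O(\delta mp_2).$$
Substituting this in Theorem~\ref{thm:max} gives the result.
\end{IEEEproof}

\begin{remark}
If $k\to\infty$ and $\delta\to0$, then $\log m-\varphi^*=\log(e\gamma/\delta)+o(1)$. A maximizer then has $(1+o(1))k/\gamma$ segments. For $q=2$ this is about $0.956k$ for deletions and $0.721k$ for insertions.
\end{remark}

\section{Maximizing Sequences for Fixed $k$}\label{sec:fixed}
For fixed $k$ the number of segments can be found exactly. Implied constants may now depend on $k$ as well. We first determine when $\varphi$ has two maximizers.

\begin{lemma}\label{lem:ties}
Let $k\ge q$. The integer $A^*$ is the only maximizer of $\varphi$, except for $\kIns$ with $k=q+1$. In that case the maximizers are $A^*=1$ and $2$.
\end{lemma}
\begin{IEEEproof}
Put $h=k-q+1$. A tie occurs exactly when $(1+1/A)^h=e^\gamma$ for a positive integer $A$. For $\kIns$ we have $e^\gamma=4$, which forces $A=1$ and $h=2$.

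For $\kDel$ we have $e^\gamma=\big((q+1)^{q+1}(q-1)^{q-1}/q^{2q}\big)^q$. Comparing denominators in lowest terms gives $A^h=(q^2)^{q^2}$. Also, $h\log(1+1/A)=\gamma$ implies $A<h<\gamma(A+1)$. If $A\ge q^2$, then $h>q^2$ and $A^h$ is too large. So $A<q^2$ and $h>q^2$. Comparing prime exponents shows that $A$ divides $q^2$, and hence $A\le q^2/2$. Then $h<1.05(q^2/2+1)<q^2$, a contradiction.
\end{IEEEproof}

The exceptional case is decided by the next claim, proved in Appendix~\ref{app:tie}.

\begin{claim}\label{cl:tie}
Consider $\kIns$ with $k=q+1$. If $m$ is sufficiently large and $\bfy$ is piecewise cyclic with two segments, each of length at least $m/3$, then $\HIn(\bfy)<\HIn(\cyc)$.
\end{claim}

\begin{theorem}\label{thm:fixed}
Fix $q\ge2$ and $k\ge1$, and let $m$ be sufficiently large. The following hold for both channels.
\begin{enumerate}
\item If $k<q$, the maximizers are exactly the sequences in which any $k+1$ consecutive symbols are distinct.
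\item If $k\ge q$, every maximizer is piecewise cyclic and has exactly $A^*$ segments, each of length $m/A^*+O(\sqrt{m\log m})$. Moreover,
$$\maxIn=\HIn(\cyc)+\frac{(k)_q\,\varphi^*}{\theta^qm^{q-1}}+O\Big(\frac{\log m}{m^q}\Big).$$
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $k<q$. Then $p_q=0$, and Lemma~\ref{lem:lower} gives $\W(\bfy)>B$ unless $r_1=\cdots=r_k=0$. Suppose that these counts vanish, as they do for $\cyc$. Step~1 of the proof of Lemma~\ref{lem:count} applies to any two patterns with the same result, since it uses no hypothesis on $\bfy$ and no cluster is bad. All offsets satisfy $|d|\le k$, so they are zero. The patterns thus differ only inside windows, and $\omega(\pi)=\prod_c\omega_c$. Hence $\W(\bfy)=\Lambda(\bfy)$, which equals $B$ by Claim~\ref{cl:local}.

Let $k\ge q$, so that $\eta=O(m^{-1}\log m)$. In the proof of Theorem~\ref{thm:max}, the integers $r'$ and $A'-A$ tend to zero, so they vanish for large $m$. Also $\varphi^*-\varphi(A)=O(\eta)$ and $A=O(1)$, so $A$ maximizes $\varphi$. The bound on $\sum_i|a_i/m-1/A|$ gives the segment lengths. Lemma~\ref{lem:ties} and Claim~\ref{cl:tie} show that $A=A^*$. Finally, apply Theorem~\ref{thm:formula} to $\cyc$ with $K=\max\{16q,k\}$, and compare with Theorem~\ref{thm:max}.
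\end{IEEEproof}

\begin{corollary}\label{cor:cyclic}
For fixed $q,k$ and sufficiently large $m$, the cyclic sequences are maximizers if and only if $k\le q$ for $\kDel$, and if and only if $k\le q+1$ for $\kIns$. Within these ranges they are the only maximizers when $k\ge q-1$.
\end{corollary}
\begin{IEEEproof}
For $k\ge q$, we have $A^*=1$ exactly when $k-q+1\le\gamma/\log2$. This ratio lies in $(1,2)$ for $\kDel$ and equals $2$ for $\kIns$. Now apply Theorem~\ref{thm:fixed}.
\end{IEEEproof}

\begin{remark}
For $q=2$ and $k=3$, this decides both parts of \cite[Conjecture~6.2]{MZ26} at all sufficiently large lengths. The alternating sequences are the only maximizers for three insertions. For three deletions, every maximizer instead has exactly one pair of equal adjacent bits, within $O(\sqrt{m\log m})$ of the middle.
\end{remark}

\section{Conclusion}\label{sec:conc}
For a fixed alphabet and a small fraction of errors, the maximum input entropy of both channels is governed by the function $\varphi$ of the number of cyclic segments. This gives the maximum value up to the stated error and the approximate structure of every maximizer. For fixed $k\ge q$ and long outputs, it also gives the exact number of segments.

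\subsection{Future Work and Open Problems}
\begin{itemize}
\item \textbf{Exact segment lengths.} For fixed $k$ with $A^*\ge2$, we locate the cuts only up to $O(\sqrt{m\log m})$. We do not know their exact positions.
\item \textbf{Short outputs.} Explicit bounds on the lengths in Theorem~\ref{thm:fixed} would be needed to prove the three-insertion conjecture of~\cite{MZ26} for all $m\ge7$.
\item \textbf{More errors.} For a fixed small $\delta$, our error term is $O(\delta^{q+1}\log(1/\delta))$ per symbol, so the exact maximum entropy rate remains open. Our results do not address $k>\delta_0m$.
\end{itemize}

\appendices
\section{Proof of Claim~\ref{cl:local}}\label{app:local}
Let $\bfz=z_1\cdots z_h$ be the window. It has no repeat at distance less than $j$.

\textbf{The channel $\kIns$.} This part is also valid for $j=q$. Suppose that two different patterns of $j$ edits on $\bfz$ give the same result. If they take a symbol of the result from different positions, these positions differ by at most $j$, and hence by exactly $j$. So one pattern has made all its edits before that symbol, and the other has made none. Applying this to the first and the last such symbol shows that both patterns are blocks, and that they lie in a common stretch. Conversely, all blocks in a stretch give the same result.

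Two stretches share fewer than $j$ symbols, so a block lies in at most one of them. Hence $\omega_c=v$ for a block in a stretch, and $\omega_c=1$ otherwise. The sequence $\cyc$ has no stretch for $j<q$, and for $j=q$ its blocks are sliders. This gives the formula for $\Delta(g)$ and shows that $B=0$.

\textbf{The channel $\kDel$.} A \emph{placement} is an increasing map $\sigma:[h]\to[h+j]$. The sites $g$ determine a placement $\sigma_0$. The result $\bfx$ of the cluster has $x_{\sigma_0(l)}=z_l$ for all $l$, and its other $j$ symbols are independent and uniform. Let $E(\bfx)$ be the set of placements that embed $\bfz$ in $\bfx$, so that $\omega_c=|E(\bfx)|$. Define $\nu(1),\nu(2),\ldots$ recursively by $\log n=\sum_{l=1}^n\binom{n-1}{l-1}\nu(l)$. Every finite set $E$ containing $\sigma_0$ then satisfies
\begin{equation}\label{eq:nu}
\log|E|=\sum_{T:\ \sigma_0\in T\subseteq E}\nu(|T|).
\end{equation}
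So the mean of $\log\omega_c$ is $\sum_{T\ni\sigma_0}\nu(|T|)\Pr\{T\subseteq E(\bfx)\}$.

Call $T$ \emph{plain} if $\sigma(i)=\tau(i')$ with $\sigma,\tau\in T$ implies $i=i'$. For a plain set, the probability is $q^{h-n_T}$, where $n_T$ is the size of the union of the images. This does not depend on $\bfz$. An equality $\sigma(i)=\tau(i')$ always implies $|i-i'|\le j<q$. Hence only plain sets contribute for $\cyc$, and $\Delta(g)$ is the contribution of the sets that are not plain.

Let $T\subseteq E(\bfx)$ be such a set, with $\sigma(i)=\tau(i')$ and $i<i'$. Then $z_i=z_{i'}$, so $i'=i+j$ and $\sigma(i)=\tau(i+j)=i+j$. This forces
$$\bfx=z_1\cdots z_{i+j}\,z_{i+1}\cdots z_h,$$
the sequence obtained by adding a period to the stretch $S$ that contains $i$.

An embedding of $\bfz$ in this sequence cannot send $l$ to $l+e$ with $0<e<j$, since that would give a repeat at distance $e$ or $j-e$. So every embedding skips a single block, at some gap $t$. This is an embedding exactly when $z_l=z_{l+j}$ for all $t<l\le i$ and all $i<l\le t-j$, that is, when $t$ is a gap of $S$ in the window. Thus $E(\bfx)$ is an interval of $v$ gaps. In particular, $g$ is a block in $S$, different stretches give different sequences $\bfx$, and each of these has probability $q^{-j}$.

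Placements that skip blocks at gaps $t_1<t_2$ violate plainness exactly when $t_2-t_1>j$. Hence $T\subseteq E(\bfx)$ is plain exactly when it lies in an interval of $j+1$ gaps. The intervals of $j+1$ gaps in $E(\bfx)$ that contain the site of $g$ are $s+1$ consecutive intervals $J_0,\ldots,J_s$. Those containing a given $T$ are also consecutive. So the indicator of plainness is
$$\sum_{l=0}^s\mathbb{I}_{T\subseteq J_l}-\sum_{l=1}^s\mathbb{I}_{T\subseteq J_{l-1}\cap J_l}.$$
By~\eqref{eq:nu}, the sum of $\nu(|T|)$ over the sets $\sigma_0\in T\subseteq E(\bfx)$ that are not plain is
$$\log v-(s+1)\log(j+1)+s\log j=\Delta_S(g).$$
Multiplying by $q^{-j}$ and summing over $S$ proves the claim.\hfill\IEEEQED

\section{Proof of Claim~\ref{cl:tie}}\label{app:tie}
We compare the sums $N\W=\sum_\pi\log\omega(\pi)$.

For $\cyc$ we use the gap count of \cite[Theorem~5.1]{MZ26}, with $q$ in place of $2$. A pattern is specified by the numbers of symbols it removes in the $m-q$ gaps of the result. Two patterns have the same result exactly when these numbers agree modulo $q$. The numbers add up to $q+1<2q$. So either their residues add up to $q+1$ and $\omega=1$, or they add up to $1$ and $\omega=m-q$. There are $(m-q)^2$ patterns of the second kind. Thus
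\begin{equation}\label{eq:cyc}
N\W(\cyc)=(m-q)^2\log(m-q).
\end{equation}

Now let $b=a_1$ be the cut of $\bfy$. Then $y_b=y_{b+q-1}$, and $\bfy$ is cyclic on $[1,b+q-2]$ and on $[b+1,m]$. We define two families of $q$-sets of positions.
\begin{enumerate}
\item The blocks in $[1,b+q-2]$, together with $\{b-1\}\cup[b+1,b+q-1]$. This family has $n_1=a_1$ members.
\item The blocks in $[b+1,m]$, together with $[b,b+q-2]\cup\{b+q\}$. This family has $n_2=a_2-q+2$ members.
\end{enumerate}
Removing any member of a given family yields the same sequence. For the extra members, this follows by exchanging the roles of the equal symbols $y_b$ and $y_{b+q-1}$ in the adjacent block.

Consider the patterns formed by a member of a family and one more position. There are $(m-q+2)(m-q)$ such choices. Apart from $O(1)$ patterns near the cut, a pattern arises more than once only if it is one of the $m-q$ intervals of length $q+1$, and then it arises twice. Assign each pattern to one family from which it arises, and let $P_i$ be the number assigned to family $i$. Then
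$$P_1+P_2\ge(m-q)^2+m-O(1),\qquad P_i=n_im+O(m).$$

A pattern assigned to family $i$ has $\omega\ge n_i-O(1)$. Indeed, we may remove any member of the family and then the same symbol of the resulting sequence. If this symbol has index $t$, it comes from a position in $[t,t+q]$. The members that avoid this interval, which are all but $O(1)$ of them, give distinct patterns.

By convexity, $\sum_in_i\log(2n_i/m)\ge-O(1)$. These patterns therefore contribute at least
$$\sum_iP_i\log(n_i-O(1))\ge\big((m-q)^2+m\big)\log m-m^2\log2-O(m).$$

Next, removing $[b,b+q-2]$ and removing $[b+1,b+q-1]$ give the same result. Combine either set with two positions at distance more than $2q$ from the cut and from each other. This gives $m^2-O(m)$ further patterns, each with $\omega\ge2$. Altogether,
$$N\W(\bfy)\ge(m-q)^2\log m+m\log m-O(m),$$
which exceeds~\eqref{eq:cyc} for large $m$.\hfill\IEEEQED

\end{document}
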